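# The Exact Price of Corruption for Best of Both Worlds in Linear Bandits with Curved Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-of-both-worlds linear bandits on smooth, positively curved action sets, where the minimum gap is zero and gap-dependent guarantees are vacuous. We ask what a corruption level $C$ costs on such sets, and find that the cost jumps and then stays flat. For $C\ll T^{3/4}$, the optimal regret is asymptotic to $c(\ell^*)\sqrt T$, with an explicit constant $c(\ell^*)$. Throughout the range $T^{3/4}\ll C\ll T/\log T$, it is larger by a factor of exactly $\pi/2$ for oblivious corruptions and exactly $2$ for adaptive corruptions. These factors do not depend on the dimension, the action set or the loss vector $\ell^*$. For $C\gg T/\log T$, the rate $\sqrt T$ is unattainable. Each of the three optimal constants is attained by an algorithm that is also minimax optimal in adversarial environments, including the leading constant.

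## 1 Introduction

In a linear bandit problem, a player picks actions $a_t$ from a set $\mathcal X\subseteq\mathbb R^d$ and observes losses with means $\langle\ell_t,a_t\rangle$, for $t=1,\dots,T$. A *best-of-both-worlds (BOBW)* algorithm performs well both when $\ell_t$ is a fixed vector $\ell^*$ and when an adversary chooses it. Between these cases lie *corrupted* environments, in which the total deviation from $\ell^*$ is at most $C$.

Ito and Takemura [2023] obtain guarantees for all these environments from one quantity,
$$\omega(q)=\min_{p:\ \mu(p)=\mu(q)}H(p)^{-1}\bullet V(q).$$
Here $\mu$, $H$ and $V$ are the mean, second moment and covariance, and $q$ is a continuous exponential weights distribution. If the minimum gap $\Delta_{\min}$ is positive, $\omega(q)$ vanishes as $q$ concentrates. This yields logarithmic regret plus a term proportional to $\sqrt C$. On a ball, however, $\Delta_{\min}=0$, and only their adversarial bound $O(d\sqrt{T\log T})$ remains. *What becomes of $\omega$ on a curved set, and what replaces the $\sqrt C$ interpolation between the two worlds?*

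We show that $\omega$ tends to a positive limit (Proposition 1). After a normalization and a correction for the noise variance, its square root is a constant $c(\ell^*)$ that governs every regime. Table 1 gives the answer, with $\bar c=\sup_\ell c(\ell)$.

**Table 1:** Optimal regret, up to a factor $1+o(1)$ (Theorems 1 and 2). On the unit ball, $c(\ell)=(d-1)\sqrt{1-\lvert\ell\rvert^2}$.

| Corruption level | Oblivious | Adaptive |
|---|---|---|
| $C\ll T^{3/4}$ | $c(\ell^*)\sqrt T$ | $c(\ell^*)\sqrt T$ |
| $T^{3/4}\ll C\ll T/\log T$ | $\frac\pi2\,c(\ell^*)\sqrt T$ | $2\,c(\ell^*)\sqrt T$ |
| $C\gg T/\log T$ | $\gg\sqrt T$ | $\gg\sqrt T$ |
| Unrestricted | $\bar c\sqrt{(T\log T)/2}$ | $\bar c\sqrt{(T\log T)/2}$ |

Our main contribution is the second row, together with the two thresholds that delimit it. To leading order, a budget of $T^{0.74}$ is harmless, whereas a budget of $T^{0.76}$ does as much damage as $T^{0.99}$. The lower bounds in this row hold even if the player is told $\ell^*$.

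Our second contribution is that adversarial robustness is free at the level of leading constants. Any one entry of the first two rows can be attained together with the last row. The constants for $C=0$ and for unrestricted adversaries are the benchmarks for these statements, and we derive them along the way.

## 2 Related work

BOBW algorithms originate with Bubeck and Slivkins [2012], and corrupted bandits with Lykouris et al. [2018]. For linear bandits, the stochastic guarantees of Lee et al. [2021], Dann et al. [2023] and Ito and Takemura [2023] require a positive gap. The closest work is by Zhao and Tan [2026]. They extend logarithmic regret with a $\tilde O(\sqrt C)$ corruption term to infinite action sets with a *sharp* optimum, and exhibit a non-sharp instance on which such a bound fails. No instance on a positively curved smooth body is sharp.

For stochastic losses on balls and ellipsoids, Rusmevichientong and Tsitsiklis [2010] and Zhang et al. [2025] determine the regret up to constant factors, using explore-then-commit methods. For adversarial losses, Bubeck et al. [2012] give the bound $O(d\sqrt{T\log T})$. He and Zhang [2026, Section 2.3] report a $\sqrt{\log T}$ separation between the two worlds for one-dimensional convex bandits, due to Gao and Gao. Bounds up to constant factors cannot distinguish the first two rows of Table 1.

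We borrow several tools. Mean-preserving exploration comes from Ito and Takemura [2023]. Our regularizer adds a quadratic term to that of Bubeck et al. [2012] and Kerdreux et al. [2021]. The stability of follow-the-leader on curved sets was studied by Huang et al. [2017], and switching algorithms after a failed test goes back to Bubeck and Slivkins [2012]. Lemma 1 adapts the equivalence theory of optimal design [Kiefer, 1974].

The lower bounds use the van Trees method [Gill and Levit, 1995], with test directions orthogonal to a greedy action, following Keskin and Zeevi [2014]. They also use a filtering recursion of the type in Tichavský et al. [1998]. Our adaptive adversary resembles the insider of Kyle [1985], who acts with growing intensity on the difference between the truth and the public estimate.

## 3 Problem setting

Let $d\ge2$. The action set $\mathcal X\subset\mathbb R^d$ is a convex body with the origin in its interior. Its boundary is $C^2$ with positive Gaussian curvature. Put $\|\ell\|=\max_{a\in\mathcal X}|\langle\ell,a\rangle|$ and $\mathcal L_+=\{\ell:0<\|\ell\|<1\}$.

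In round $t$, the environment chooses $\ell_t$ with $\|\ell_t\|\le1$, and the player simultaneously chooses $a_t\in\mathcal X$. The player observes $f_t\in[-1,1]$ with conditional mean $\langle\ell_t,a_t\rangle$. The law of $f_t$ is otherwise up to the environment. The horizon is known, and the regret is
$$R_T(a^*)=\mathbf E\sum_{t=1}^T\langle\ell_t,a_t-a^*\rangle,\qquad R_T=\max_{a^*\in\mathcal X}R_T(a^*).$$

**Regimes of environments.** An *oblivious* environment fixes $(\ell_t)$ in advance. An *adaptive* one may use all past actions and feedback. An environment has corruption level $C$ around $\ell^*$ if $\sum_t\|\ell_t-\ell^*\|\le C$ almost surely. For a given algorithm, $R_T^{\rm obl}(\ell^*,C)$ and $R_T^{\rm ada}(\ell^*,C)$ denote the suprema of $R_T$ over the corresponding environments. We fix $\mathcal X$ and let $T\to\infty$, with $C=C_T$.

**Geometry.** Let $h(\ell)=\max_{a\in\mathcal X}\langle-\ell,a\rangle$. For $\ell\ne0$, the optimal action is $a_\ell=-\nabla h(\ell)$. The Hessian $B(\ell)=\nabla^2h(\ell)$ is continuous, homogeneous of degree $-1$, and has kernel $\mathbb R\ell$ [Schneider, 2014, Section 2.5]. The gap of an action is $\Delta_\ell(a)=\langle\ell,a\rangle+h(\ell)$. Its feedback has variance at most $\sigma_\ell^2(a)=1-\langle\ell,a\rangle^2$.

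## 4 Algorithms and regret upper bounds

### 4.1 The design constant and its connection to $\omega$

For a finite measure $\nu$ on $\mathcal X$, write
$$\Delta_\ell(\nu)=\int\Delta_\ell\,d\nu,\qquad H(\nu)=\int aa^\top d\nu,\qquad H_\ell(\nu)=\int\frac{aa^\top}{\sigma_\ell^2(a)}\,d\nu .$$
For $\ell\in\mathcal L_+$, define
$$c(\ell)^2=\inf_{\nu:\ H(\nu)\succ0}\ 2\Delta_\ell(\nu)\cdot\big(H_\ell(\nu)^{-1}\bullet B(\ell)\big).\tag1$$
Define $c_0(\ell)$ in the same way with $H$ in place of $H_\ell$. It is invariant under positive scaling of $\ell$, and $(1-\|\ell\|^2)c_0^2\le c^2\le c_0^2$. Hence $\bar c:=\sup c=\sup c_0$.

**Proposition 1.** *Let $\ell\neq0$, and let $q_\lambda$ have density proportional to $e^{-\lambda\langle\ell,x\rangle}$ on $\mathcal X$. Then $(d+1)\,\omega(q_\lambda)\to c_0(\ell)^2$ as $\lambda\to\infty$.*

We will need a dual solution of (1) that is stable under perturbation.

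**Lemma 1.** *The function $c$ is continuous, and $0<c(\ell)\le(d-1)\sigma_\ell(a_\ell)$. Fix $\ell\in\mathcal L_+$ and put $\Pi_x=I-\ell a_x^\top/\langle\ell,a_x\rangle$. There is a matrix $W=\Pi_\ell W$ such that $N=B(\ell)^{1/2}W$ is symmetric positive semi-definite with trace $c(\ell)$, and*
$$|(\Pi_xW)^\top a|^2\le(2+o(1))\,\sigma_\ell^2(a)\,\Delta_x(a)\tag2$$
*as $x\to\ell$, uniformly in $a\in\mathcal X$.*

### 4.2 Best-of-both-worlds guarantees

**Theorem 1.** *Fix a sequence $C=C_T$ and one of (i)–(iii). There is an algorithm that satisfies the chosen statement uniformly for $\ell^*$ in compact subsets of $\mathcal L_+$, and that also has $R_T\le(\bar c+o(1))\sqrt{(T\log T)/2}$ uniformly over all adaptive environments.*

*(i) If $C=o(T^{3/4})$, then $R_T^{\rm ada}(\ell^*,C)\le(1+o(1))\,c(\ell^*)\sqrt T$.*

*(ii) If $C=o(T/\log T)$, then $R_T^{\rm obl}(\ell^*,C)\le(\pi/2+o(1))\,c(\ell^*)\sqrt T$.*

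*(iii) If $C=o(T/\log T)$, then $R_T^{\rm ada}(\ell^*,C)\le(2+o(1))\,c(\ell^*)\sqrt T$.*

The algorithms maintain reference points $w_t$ and conditionally unbiased estimates $\hat\ell_t$. Put $L_t=\sum_{s\le t}\ell_s$, $\hat L_t=\sum_{s\le t}\hat\ell_s$ and $Q_t=\sum_{s\le t}\langle\hat\ell_s,w_s\rangle+h(\hat L_t)$. Then
$$\sum_{s\le t}\langle\hat\ell_s,w_s-a^*\rangle=Q_t-\Delta_{\hat L_t}(a^*)\le Q_t.\tag3$$

The following *base algorithm* handles adversarial losses. By (3), its regret is at most $\mathbf EQ_t$.

**Lemma 2.** *For every $\varepsilon>0$ and all large $n$, there is an algorithm whose action $a_t$ has conditional mean $w_t$ and which satisfies, in every adaptive environment,*
$$\mathbf EQ_t\le(1+\varepsilon)\,\bar c\sqrt{(n\log n)/2}\quad(t\le n),\qquad \mathbf E|\hat L_n-L_n|^2=O\big(n^{3/2}\sqrt{\log n}\big).$$

### 4.3 Algorithm framework

Fix $\varepsilon\in(0,1)$, a compact set $\mathcal K\subset\mathcal L_+$, and a compact neighborhood $\mathcal K'\subset\mathcal L_+$ of $\mathcal K$. Rescale near-minimizers of (1), and use continuity and compactness. This gives a finite family of measures that contains, for each $\ell\in\mathcal K'$, a measure $\nu_\ell$ with
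$$\max\{2\Delta_\ell(\nu_\ell),\ H_\ell(\nu_\ell)^{-1}\bullet B(\ell)\}\le(1+\varepsilon)c(\ell).\tag4$$

The three cases differ only in a freezing time $n_1$ and an exploration rate $v_t=T^{-1/2}v(t/T)$:

| Case | $n_1$ | $v(x)$ |
|---|---|---|
| (i) | $\lfloor\varepsilon T\rfloor$ | $\varepsilon^{-1}\mathbf 1\{x\le\varepsilon\}+\varepsilon x^{-1/2}$ |
| (ii) | $T$ | $(1/x-1+\varepsilon)^{1/2}$ |
| (iii) | $T$ | $x^{-1/2}$ |

**Phase 1.** Run the base algorithm with horizon $n_0=\lceil\varepsilon^2T/\log T\rceil$. Set $\tilde\ell=\hat L_{n_0}/n_0$.

**Phase 2.** Let $\nu=\nu_{\tilde\ell}$, with total mass $|\nu|$, and let $w_t=a_{\hat L_{(t-1)\wedge n_1}}$. With probability $1-v_t|\nu|$, play $w_t$ and set $\hat\ell_t=\tilde\ell$. Otherwise draw $a_t\sim\nu/|\nu|$ and set
$$\hat\ell_t=\tilde\ell+\frac{f_t-\langle\tilde\ell,a_t\rangle}{v_t\,\sigma^2_{\tilde\ell}(a_t)}\,H_{\tilde\ell}(\nu)^{-1}a_t .$$
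This phase covers rounds $n_0<t\le\tau$ and may be empty. Here $\tau$ is the first $t\ge n_0$ at which one of the following holds:

- $t=T$;
- $\hat L_t/t\notin\mathcal K'$;
- $t>n_1$ and $\Delta_{\hat L_t}(w_t)>\sqrt T\log^{1/3}T$.

**Phase 3.** In any remaining rounds, run a fresh base algorithm with horizon $T$.

Informally, exploration costs $cv_t/2$ in round $t$, and following a noisy leader costs $c/(2tv_t)$. Balancing them gives the factor $\int_0^1x^{-1/2}dx=2$. For oblivious losses, the subtracted term in (3) returns $c/(2Tv_t)$ per round, and the factor becomes $\int_0^1\sqrt{1/x-1}\,dx=\pi/2$. An adaptive adversary can cancel the estimation noise and so remove this gain.

## 5 Regret lower bounds

**Theorem 2.** *Fix $\ell\in\mathcal L_+$ and a neighborhood $U\subseteq\mathcal L_+$ of $\ell$. Every algorithm, even one that knows $\ell$ and $C$, satisfies the following.*

*(i) $\sup_{\ell^*\in U}R_T^{\rm obl}(\ell^*,0)\ge(1-o(1))\,c(\ell)\sqrt T$.*

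*(ii) If $C/T^{3/4}\to\infty$, then $R_T^{\rm obl}(\ell,C)\ge(\pi/2-o(1))\,c(\ell)\sqrt T$.*

*(iii) If $C/T^{3/4}\to\infty$, then $R_T^{\rm ada}(\ell,C)\ge(2-o(1))\,c(\ell)\sqrt T$.*

*(iv) If $C\le2T$ and $(C\log T)/T\to\infty$, then $\sup_{\ell^*\in U}R_T^{\rm obl}(\ell^*,C)\ge(1/2-o(1))\,c(\ell)\sqrt{C\log T}$.*

Taking $C=2T$ in (iv) and the supremum over $\ell$ shows that the adversarial bound in Theorem 1 is optimal.

The oblivious bounds come from one construction, in which the loss vector follows a rescaled random walk. The next lemma reduces its analysis to a scalar problem.

**Lemma 3.** *Fix $\ell\in\mathcal L_+$ and $\varepsilon\in(0,1)$. There is a bounded, centered random vector $\zeta$ with the following property. Split the rounds into blocks of lengths $n_1,\dots,n_m$. Choose $r_j\in(0,1]$ and $s_j>0$ with $\sum_j\sqrt{s_j}\to0$. In block $j$, use the loss vector $r_j\theta_j$ and feedback in $\{\pm1\}$, where*
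$$\theta_0=\ell,\qquad\theta_j=\theta_{j-1}+\sqrt{s_j}\,\zeta_j,$$
*and the $\zeta_j$ are independent copies of $\zeta$. Then the regret of any algorithm, averaged over $(\zeta_j)$, is at least*
$$\tfrac12c(\ell)\big[(1-\varepsilon)F_1-(1+2\varepsilon)F_2-o(F_3)\big].$$
*Here, with $P_0=0$ and $A_j=\sum_{i\le j}n_ir_i$,*
$$F_1=\inf_{P_1,\dots,P_m>0}\sum_j\Big[\frac1{r_j}\Big(\frac1{P_j}-\frac1{P_{j-1}+s_j}\Big)+n_jr_jP_j\Big],$$
$$F_2=\sum_js_jA_{j-1}\Big(1-\frac{A_{j-1}}{A_m}\Big),\qquad F_3=\sum_j\Big(\frac1{r_js_j}+\sqrt{n_j}\Big).$$

The term $F_1$ is the player's cost of tracking the walk, and $F_2$ is the cost of the best fixed action. The adaptive bound uses a different adversary, which amplifies the player's current estimation error (Appendix B.6).

## 6 Limitations and future work

Our results are asymptotic for a fixed action set and a known horizon. Theorem 1 uses three different exploration schedules, and we do not determine the trade-off among (i)–(iii) for a single algorithm. We also leave open the constant in the window $C\asymp T^{3/4}$, and a matching upper bound for $T/\log T\lesssim C\ll T$.

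Two conventions differ from those of Ito and Takemura [2023]. Our corruption budget holds almost surely, whereas theirs holds in expectation. Our adaptive adversary also sees past feedback. For one that sees only actions, our results place the factor between $\pi/2$ and $2$.

## A Notes on notation and geometry

We write $|\cdot|$ for the Euclidean norm, $X\bullet Y=\operatorname{tr}(XY)$, $B^+$ for the pseudoinverse, and $[x]$ for the unit mass at $x$. Constants $K$ may depend on $\mathcal X$ and on fixed parameters such as $\varepsilon$, but not on $T$. All $o(\cdot)$ bounds are uniform over rounds, histories, players and environments.

By homogeneity of $h$ and Taylor's theorem, as $x,y\to\ell\neq0$,
$$\Delta_y(a_x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle=\tfrac12(y-x)^\top B(\ell)(y-x)+o(|y-x|^2).\tag5$$
Rearranging $\Delta_{x+\xi}(a)\ge0$ gives
$$\Delta_x(a)\ge-\langle\xi,a-a_x\rangle-\Delta_{x+\xi}(a_x).$$
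We use this in two ways. First, taking $x=\ell$ and $\xi$ a small negative multiple of $a-a_\ell$ gives
$$\Delta_\ell(a)\ge|a-a_\ell|^2/K.\tag6$$
Second, suppose that $Z_x\to Z$ as $x\to\ell$, where $Z^\top B(\ell)Z\preceq I$. Taking $\xi=-Z_xZ_x^\top(a-a_x)$ gives
$$|Z_x^\top(a-a_x)|^2\le(2+o(1))\Delta_x(a)\qquad(x\to\ell,\ a\to a_\ell).\tag7$$

## B Omitted proofs

### B.1 Proof of Proposition 1

Assume $|\ell|=1$ and write $B=B(\ell)$. Use coordinates $x=a_\ell+y+z\ell$ with $y\perp\ell$, so that $z=\Delta_\ell(x)$. Near $a_\ell$, the body is $\{z\ge\frac12y^\top B^+y+o(|y|^2)\}$.

By (6) and dominated convergence, the moments of $(\sqrt\lambda y,\lambda z)$ under $q_\lambda$ converge to those of the density proportional to $e^{-z}\mathbf 1\{z\ge\frac12y^\top B^+y\}$. Under that density, $y\sim\mathcal N(0,B)$, $\mathbf Ez=(d+1)/2$, and the covariance is block diagonal and nonsingular. Hence
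$$\lambda\Delta_\ell(\mu(q_\lambda))\to\tfrac{d+1}2,\qquad\lambda V(q_\lambda)\to B,\qquad\lambda V(q_\lambda)\succeq(1-o(1))B.$$
Any $p$ with mean $\mu(q_\lambda)$ has $\Delta_\ell(p)=\Delta_\ell(\mu(q_\lambda))$. The definition of $c_0$ then gives $H(p)^{-1}\bullet V(q_\lambda)\ge(1-o(1))c_0^2/(d+1)$.

Conversely, fix $\nu$ with $H(\nu)\succ0$ and $\Delta_\ell(\nu)<(d+1)/2$. Let $p=\nu/\lambda+(1-|\nu|/\lambda)[x]$, with $x$ chosen so that $\mu(p)=\mu(q_\lambda)$. This point has $z\asymp1/\lambda$ and $|y|=o(\lambda^{-1/2})$, so it lies in $\mathcal X$ for large $\lambda$. Thus $\limsup\omega(q_\lambda)\le H(\nu)^{-1}\bullet B$. The infimum over such $\nu$ is $c_0^2/(d+1)$. ∎

### B.2 Proof of Lemma 1

Write $B=B(\ell)$, $c=c(\ell)$ and $\sigma=\sigma_\ell(a_\ell)$. Call $W$ *feasible* if $|W^\top a|^2\le2\sigma_\ell^2(a)\Delta_\ell(a)$ on $\mathcal X$. For such $W$, Cauchy–Schwarz gives
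$$(\operatorname{tr}B^{1/2}W)^2\le(H_\ell(\nu)^{-1}\bullet B)\operatorname{tr}(W^\top H_\ell(\nu)W)\le(H_\ell(\nu)^{-1}\bullet B)\,2\Delta_\ell(\nu).\tag8$$
So $\operatorname{tr}B^{1/2}W\le c$. Note that $\Pi_x^\top a_x=0$ and $B^{1/2}\Pi_x=B^{1/2}$. By (6), a small positive multiple of $\Pi_\ell B^{1/2}$ is feasible, and therefore $c>0$.

For $s>0$, put $B_s=B+sI$ and $u_a=a/\sqrt{2\sigma_\ell^2(a)(\Delta_\ell(a)+s)}$. Let $M$ minimize $M^{-1}\bullet B_s$ over $\operatorname{conv}\{u_au_a^\top:a\in\mathcal X\}$, with value $c_s^2$. Since $M=H_\ell(\nu)$ for some $\nu$ with $2\Delta_\ell(\nu)\le1$, we have $c_s\ge c$.

First-order optimality gives $u_a^\top M^{-1}B_sM^{-1}u_a\le c_s^2$. Thus $W_s=M^{-1}B_s^{1/2}/c_s$ satisfies $|W_s^\top u_a|\le1$ for all $a$, and so stays bounded as $s\to0$. Also, $B_s^{1/2}W_s$ is positive definite with trace $c_s$. Any limit point $W$ is feasible, and $N=B^{1/2}W\succeq0$ has trace exactly $c$ by (8). Feasibility gives $W^\top a_\ell=0$, so $\Pi_\ell W=W$.

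Apply feasibility to $a=a_{\ell+t\xi}$ and let $t\to0$. This gives $|W^\top B\xi|^2\le\sigma^2\xi^\top B\xi$, so $N\preceq\sigma I$. Hence $c\le(d-1)\sigma$ and $W^\top BW\preceq\sigma^2I$.

By compactness, it suffices to check (2) along sequences in which $a$ converges. If its limit differs from $a_\ell$, use feasibility and continuity. Otherwise use (7) with $Z_x=\Pi_xW/\sigma$.

The function $c$ is upper semicontinuous, being an infimum of continuous functions. By (2), and (8) applied at $x$, we have $c(x)\ge(1-o(1))\operatorname{tr}(B(x)^{1/2}\Pi_xW)\to c$. So $c$ is continuous. ∎

On the unit ball, $\sigma\sqrt{|\ell|}\,\Pi_\ell$ is feasible and attains $(d-1)\sigma$. This proves the formula in Table 1.

### B.3 Proof of Lemma 2

**Sampling distributions.** We claim that there are $\delta_0,K>0$ such that, whenever $h(u)=1$ and $0<\delta\le1$, some distribution $p$ on $\mathcal X$ satisfies
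$$\mu(p)=(1-\delta)a_u,\qquad H(p)\succeq\frac\delta KI,\qquad\delta H(p)^{-1}\bullet B(u)\le\Big(1+\frac\varepsilon2\Big)\frac{\bar c^2}2\ \text{ if }\delta\le\delta_0.\tag9$$

Given $u$, choose $\nu$ with $\Delta_u(\nu)<1$ and $H(\nu)^{-1}\bullet B(u)<(1+\varepsilon/2)\bar c^2/2$. Let $\xi=-a_u-\int(a-a_u)\,d\nu$. Then $\langle u,\xi\rangle=1-\Delta_u(\nu)>0$, so $a_u+t\xi\in\operatorname{int}\mathcal X$ for some $t>0$. These conditions are open in $u$, so finitely many pairs $(\nu,t)$ serve all $u$. For $\delta\le\delta_0$, take
$$p=\delta\nu+(1-\delta|\nu|)\Big[a_u+\frac{\delta\xi}{1-\delta|\nu|}\Big].$$
For $\delta>\delta_0$, take $p=(1-\delta)[a_u]+\delta\pi_0$, where $\pi_0$ is uniform on a small ball centered at the origin. This proves (9).

**Potential.** For a constant $D$ chosen below, let
$$\psi(\delta)=\log(1/\delta)-(1-\delta)+\tfrac D2(1-\delta)^2,\qquad\Phi(y)=\max_{0<\delta\le1}\{(1-\delta)h(y)-\psi(\delta)\}.$$
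The maximizer solves $h(y)=(1-\delta)(1/\delta+D)$. In particular, $1/\delta\le1+h(y)$, and $1/\delta$ is a 1-Lipschitz function of $h(y)$. The function $\Phi$ is $C^1$, and for $y\ne0$ and $u=y/h(y)$,
$$-\nabla\Phi(y)=(1-\delta)a_u,\qquad\nabla^2\Phi(y)=\frac{B(u)}{\delta^{-1}+D}+\frac{a_ua_u^\top}{\delta^{-2}+D}.$$

Set $\eta=\bar c^{-1}\sqrt{2\log n/n}$. In round $t$, let $y=\eta\hat L_{t-1}$ and $w_t=-\nabla\Phi(y)$. Draw $a_t$ from the distribution $p$ in (9), taking $p=\pi_0$ if $y=0$. Put $\hat\ell_t=f_tH(p)^{-1}a_t$. This estimate is unbiased, has second moment at most $H(p)^{-1}$, and satisfies $|\hat\ell_t|\le K/\delta$.

**Stability.** We show that the Taylor remainder $\Phi(y+\eta\hat\ell_t)-\Phi(y)+\eta\langle\hat\ell_t,w_t\rangle$ has conditional mean at most $(1+\varepsilon)\eta^2\bar c^2/4$. Let $\delta_1\le\min\{\delta_0,1/2\}$.

If $\delta\le\delta_1$, then $h(y)\ge1/(2\delta)$. Along the step, $u$ changes by $O(\eta)$ and $\delta$ changes by a factor $1+O(\eta)$. The Hessian there is at most $\delta\big(B(u)+(K\delta_1+o(1))I\big)$, with $K$ independent of $D$. The bound follows from (9) once $\delta_1$ is small.

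If $\delta>\delta_1$, use $\nabla^2\Phi\preceq(K/D)I$. The mean remainder is at most $K\eta^2/(D\delta_1)$, and the bound follows once $D$ is large.

**Summation.** For $t\le n$ and large $n$,
$$\mathbf E\Phi(\eta\hat L_t)\le-\eta\,\mathbf E\sum_{s\le t}\langle\hat\ell_s,w_s\rangle+(1+\varepsilon)\frac{\eta^2n\bar c^2}4\le2\eta n.$$
Apply $(1-\delta)h\le\Phi+\psi(\delta)$ twice. With $\delta=1/2$, it gives $\mathbf Eh(\eta\hat L_t)\le5\eta n$. With $\delta=1/(\eta n)$, it then gives
$$\mathbf EQ_t\le\frac{\log(\eta n)+D+5}\eta+(1+\varepsilon)\frac{\eta n\bar c^2}4=\Big(1+\frac\varepsilon2+o(1)\Big)\bar c\sqrt{\frac{n\log n}2}.$$
Finally, $\mathbf E|\hat L_n-L_n|^2\le K\sum_t\mathbf E[1+h(\eta\hat L_{t-1})]\le K\eta n^2$. ∎

### B.4 Proof of Theorem 1

**Bounds valid in all environments.** In Phase 2, we have $v_t\asymp t^{-1/2}$ and $|\hat\ell_t|\le K\sqrt t$, and $\hat\ell_t$ is unbiased. Since $f_t^2\le1$, the conditional mean of $(f_t-\langle\tilde\ell,a_t\rangle)^2$ is at most $\sigma^2_{\tilde\ell}(a_t)+2\|\ell_t-\tilde\ell\|$. Thus the conditional covariance $\Gamma_t$ of $\hat\ell_t$ and the conditional exploration cost satisfy
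$$\Gamma_t\preceq\frac{1+K|\ell_t-\tilde\ell|}{v_t}H_{\tilde\ell}(\nu)^{-1},\qquad\mathbf E_t\langle\ell_t,a_t-w_t\rangle\le v_t\big(\Delta_{\tilde\ell}(\nu)+K|\ell_t-\tilde\ell|\big).\tag{10}$$

Write $\hat a=a_{\hat L_{n_1}}$. For $n_0<t\le n_1\wedge\tau$, we have $Q_t-Q_{t-1}=\Delta_{\hat L_t}(w_t)$. If $\tau>n_1$, then $Q_\tau-Q_{n_1}=\Delta_{\hat L_\tau}(\hat a)$. By (3) and optional stopping, the regret up to time $\tau$ equals
$$\mathbf E\Big[Q_{n_0}+\sum_{n_0<t\le\tau}\langle\ell_t,a_t-w_t\rangle+\sum_{n_0<t\le n_1\wedge\tau}\Delta_{\hat L_t}(w_t)+\Xi\Big],\tag{11}$$
where $\Xi=\mathbf 1\{\tau>n_1\}\Delta_{\hat L_\tau}(\hat a)-\Delta_{\hat L_\tau}(a^*)$.

Lemma 2 gives $\mathbf EQ_{n_0}\le2\bar c\varepsilon\sqrt T$. Every summand in (11) has conditional mean at most $K/\sqrt t$. For the second sum, this holds because $|\hat L_{t-1}|\ge t/K$, so that $\nabla^2h\preceq(K/t)I$ along the step. The stopping rule gives $\Xi\le\sqrt T\log^{1/3}T+K\sqrt T$.

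Hence (11) is at most $o(\sqrt{T\log T})$. Applying Lemma 2 conditionally in Phase 3 gives $R_T\le(1+\varepsilon+o(1))\bar c\sqrt{(T\log T)/2}$.

**Corrupted environments.** Let $\ell^*\in\mathcal K$, $B=B(\ell^*)$ and $c'=(1+\varepsilon)c(\ell^*)$. Define
$$Y=|\hat L_{n_0}-L_{n_0}|,\qquad M_t=\sum_{n_0<s\le t\wedge\tau}(\hat\ell_s-\ell_s),\qquad M^*=\max_t|M_t|.$$
By Burkholder [1973, Theorem 21.1], the fourth moment of a martingale's maximum is at most a constant times $\mathbf E[S^2+b^4]$, where $S$ is the predictable quadratic variation and $b$ is the largest absolute increment. With Lemma 2, this gives
$$\mathbf E(M^*)^4\le KT^3,\qquad\mathbf EY^2\le KT^{3/2}/\log T.\tag{12}$$

Let $G_t$ be the event $\{Y+\max_{s\le t}|M_s|\le T^{0.9}\}$. Then $\Pr(G_T^c)=O(T^{-0.3})$. Since $C=o(n_0)$, on $G_t$ we have $\hat L_s/s=\ell^*+o(1)$ for $n_0\le s\le t\wedge\tau$. In cases (ii) and (iii), $G_T$ therefore implies $\tau=T$.

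In case (i), on $G_T$, equation (5) gives $\Delta_{\hat L_t}(\hat a)\le K(M^*+Y+C)^2/T$ for $n_1<t\le\tau$. Then (12) and $C=o(T^{3/4})$ imply $\Pr(\tau<T)=O(\log^{-2/3}T)$. So in every case Phase 3 contributes at most $o(\sqrt T)$.

Put $\gamma_t=\mathbf E[\mathbf 1\{t\le\tau\}B\bullet\Gamma_t]$. By (4) and (10),
$$\gamma_t\le v_t^{-1}\big(c'+o(1)+K\,\mathbf E|\ell_t-\ell^*|\big).\tag{13}$$
On $G_{t-1}$ and for $t\le n_1\wedge\tau$, equation (5) gives $\mathbf E_t\Delta_{\hat L_t}(w_t)=B\bullet\Gamma_t/(2t)+o(t^{-1/2})$. Off $G_{t-1}$ we use the bound $K/\sqrt t$, which contributes $o(\sqrt T)$ in total. The corruption terms are also negligible, since
$$\sum_{t>n_0}t^{-1/2}|\ell_t-\ell^*|\le KC/\sqrt{n_0}=o(\sqrt T).$$
Consequently,
$$R_T(a^*)\le\frac{c'}2\sum_{t\le T}v_t+\sum_{n_0<t\le n_1}\frac{\gamma_t}{2t}+\mathbf E\Xi+(2\bar c\varepsilon+o(1))\sqrt T.\tag{14}$$
We bound the first three terms of (14) in each case.

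*Case (iii).* Here $\Xi\le0$. By (13), the three terms sum to at most $(2c'+o(1))\sqrt T$.

*Case (ii).* The losses are deterministic, so the worst comparator is $a^*=a_{L_T}$. On $G_T$, apply (5) to $\hat L_T/T$ and $L_T/T$, noting that $\hat L_T-L_T=M_T+O(Y)$. By (12), the terms involving $Y$ and the event $G_T^c$ are negligible. Thus
$$-\mathbf E\Xi\ge\frac{\mathbf E[M_T^\top BM_T]}{2T}-o(\sqrt T)=\sum_{t>n_0}\frac{\gamma_t}{2T}-o(\sqrt T).$$
The coefficient of $\gamma_t$ in (14) becomes $\frac12(1/t-1/T)$, which lies in $[0,v_t^2/2]$. By (13), the three terms sum to at most
$$c'\sum_tv_t+o(\sqrt T)\le c'\big(\pi/2+\sqrt\varepsilon+o(1)\big)\sqrt T.$$

*Case (i).* We have $\int_0^1v=1+2\varepsilon$. On $(0,\varepsilon]$ we have $v(x)\ge2x^{-1/4}$, so $\int_0^\varepsilon dx/(xv(x))\le2\varepsilon^{1/4}$. The first two terms are thus at most $c'(\frac12+\varepsilon+\varepsilon^{1/4}+o(1))\sqrt T$.

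Off the event $G_{n_1}\cap\{\tau>n_1\}$, the contribution of $\Xi$ is at most $o(\sqrt T)$. This event is determined at time $n_1$, and on it $\Xi=\langle\hat L_\tau,\hat a-a^*\rangle$. In expectation we may therefore replace $\hat L_\tau$ by $L'=\hat L_\tau-(M_T-M_{n_1})$, and then bound the inner product by $\Delta_{L'}(\hat a)$. Since
$$\frac{\hat L_{n_1}}{n_1}-\frac{L'}\tau=\Big(\frac1{n_1}-\frac1\tau\Big)M_{n_1}+O\Big(\frac{Y+C}T\Big),$$
equations (5), (12) and (13), with $v_t^{-1}\le\varepsilon\sqrt T$ for $t\le n_1$, give
$$\mathbf E\Xi\le\frac T{2n_1^2}\sum_{n_0<t\le n_1}\gamma_t+o(\sqrt T)\le\Big(\frac{c'}2+o(1)\Big)\sqrt T.$$

All these estimates are uniform on $\mathcal K$. To finish, let $\varepsilon\to0$ and let $\mathcal K$ exhaust $\mathcal L_+$, sufficiently slowly as $T\to\infty$. ∎

### B.5 Proof of Lemma 3

Write $B=B(\ell)$ and $c=c(\ell)$, and take $W,N$ from Lemma 1.

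**The increment law.** For $\kappa>0$, let $\Sigma=W(N+\kappa I)^{-1}W^\top+\kappa I$. Then $B\bullet\Sigma\le c+\kappa\operatorname{tr}B$ and $W^\top\Sigma^{-1}W\preceq N+\kappa I$. Give $\zeta$ the density
$$\varphi(z)\propto e^{-z^\top\Sigma^{-1}z/2}\,(1-|z|^2/R^2)_+^4,$$
and put $J(z)=-\nabla^2\log\varphi(z)$. The matrix $J(\zeta)$ is integrable. As $R\to\infty$, we have $\mathbf EJ(\zeta)\to\Sigma^{-1}$ and $\mathbf E\zeta\zeta^\top\to\Sigma$. Choose $\kappa$ small and then $R$ large, so that
$$\mathbf E\,\zeta^\top B\zeta\le(1+\varepsilon)c,\qquad\mathbf E\operatorname{tr}(W^\top J(\zeta)W)\le(1+\varepsilon)c.\tag{15}$$

**Regret decomposition.** By fixing its random seed, we may assume that the player is deterministic. Let $b_j$ be the posterior mean of $\theta_j$ at the *end* of block $j$. All $\theta_j$ and $b_j$ equal $\ell+o(1)$. Put
$$x_j=\mathbf E\sum_{t\in\text{block }j}\Delta_{b_j}(a_t),\qquad g_j=\mathbf E\Delta_{\theta_j}(a_{b_j}).$$
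Since $\Delta_{\theta_j}(a_t)-\Delta_{\theta_j}(a_{b_j})$ is linear in $\theta_j$, conditioning on the data gives
$$\mathbf E\sum_{t\in\text{block }j}\Delta_{\theta_j}(a_t)=x_j+n_jg_j.$$

Let $\bar\theta=\sum_jn_jr_j\theta_j/A_m$. Independence of the increments gives
$$\sum_jn_jr_j\,\mathbf E(\theta_j-\bar\theta)(\theta_j-\bar\theta)^\top=F_2\,\mathbf E\zeta\zeta^\top.$$
By (5) and (15), the average regret against $a_{\bar\theta}$ is at least
$$\sum_jr_j(x_j+n_jg_j)-(1+2\varepsilon)cF_2/2.\tag{16}$$

**An information inequality.** Fix $j$ and numbers $0=\lambda_0\le\lambda_1\le\dots\le\lambda_j=1$. Given the data through block $j$, the posterior density of $(\theta_1,\dots,\theta_j)$ is
$$\rho\propto\prod_{i\le j}\Big[\varphi\Big(\frac{\theta_i-\theta_{i-1}}{\sqrt{s_i}}\Big)\prod_{t\in\text{block }i}(1+f_t\mu_t)\Big],\qquad\mu_t=r_i\langle\theta_i,a_t\rangle.$$
Put $W_i=\Pi_{b_i}W=W+o(1)$. Let $\partial_k$ be the derivative in the direction $(\lambda_iW_ie_k)_{i\le j}$, which is constant once the data are fixed.

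Let $\phi=(B^+)^{1/2}(a_{b_j}-a_{\theta_j})$. Then $\sum_k\partial_k\phi_k=\operatorname{tr}\big((B^+)^{1/2}B(\theta_j)W_j\big)=c+o(1)$, and (7) gives $\mathbf E|\phi|^2\le(2+o(1))g_j$.

The density $\rho$ is $C^2$ and compactly supported, and its first two derivatives vanish wherever it does. Integration by parts therefore gives
$$\mathbf E\,\partial_k\phi_k=-\mathbf E[\phi_k\,\partial_k\log\rho],\qquad\mathbf E(\partial_k\log\rho)^2=-\mathbf E\,\partial_k^2\log\rho.$$
By Cauchy–Schwarz,
$$c^2\le(2+o(1))\,g_j\,\mathbf E\Big[-\sum_k\partial_k^2\log\rho\Big].\tag{17}$$

Put $U_i=\lambda_iW_i-\lambda_{i-1}W_{i-1}=(\lambda_i-\lambda_{i-1})W+o(\lambda_i)$. The expression in brackets in (17) equals
$$\sum_{i\le j}\frac{\operatorname{tr}(U_i^\top J(\zeta_i)U_i)}{s_i}+\sum_{i\le j}\lambda_i^2r_i^2\sum_{t\in\text{block }i}\frac{|W_i^\top a_t|^2}{(1+f_t\mu_t)^2}.$$
By (15), the $i$th term of the first sum has mean at most $\big((1+\varepsilon)c(\lambda_i-\lambda_{i-1})^2+o(\lambda_i^2)\big)/s_i$.

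By (2), each fraction in the second sum is at most $(2+o(1))\chi_t\Delta_{b_i}(a_t)$, where $\chi_t=(1-\mu_t^2)/(1+f_t\mu_t)^2$. The weights $\chi_t$ are bounded. They have mean one given the walk, the past and $a_t$. Because $b_i$ is not predictable, we write
$$\Delta_{b_i}(a_t)=\Delta_\ell(a_t)+\langle b_i-\ell,a_t\rangle+h(b_i)-h(\ell).$$
The martingale sums $\sum(\chi_t-1)a_t$ and $\sum(\chi_t-1)$ over block $i$ have expected norm $O(\sqrt{n_i})$, and their coefficients above are $o(1)$. Hence $\mathbf E\sum_t\chi_t\Delta_{b_i}(a_t)=x_i+o(\sqrt{n_i})$.

For large $T$, (17) now gives
$$\frac{(1-\varepsilon)c}2\le g_j\sum_{i\le j}\Big[\frac{(\lambda_i-\lambda_{i-1})^2}{s_i}+\lambda_i^2z_i\Big],\qquad z_i=\frac{2r_i^2x_i}c+o(1)\Big(\frac1{s_i}+r_i^2\sqrt{n_i}\Big).$$
The $o(1)$ can be taken nonnegative and independent of $j$ and $(\lambda_i)$. Denote the minimum of the sum over $(\lambda_i)$ by $1/P_j$. Minimizing over $\lambda_{j-1}\in[0,1]$ shows, by induction, that
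$$\frac1{P_j}=z_j+\frac1{P_{j-1}+s_j}.$$
Thus $g_j\ge(1-\varepsilon)cP_j/2$. Substituting this and the expression for $x_j$ in terms of $z_j$ into (16) proves the lemma. ∎

### B.6 Proof of Theorem 2

Write $c=c(\ell)$ and $B=B(\ell)$. In each part we first let $T\to\infty$ and then $\varepsilon\to0$. A lower bound on the average regret yields a single environment with at least that regret.

**Part (i).** Apply Lemma 3 with $m=r_1=1$ and $s_1=T^{-1/3}$. Then $F_1=2\sqrt T-T^{1/3}$, $F_2=0$ and $F_3=O(\sqrt T)$. The environment is stochastic, with $\ell^*=\theta_1\in U$.

**Part (ii).** Fix $m$, and take $r_j=1$ and $n_j=T/m+O(1)$. Put $u_j=\frac jm(1-\frac jm)$ and
$$s_1=\frac m{\sqrt T},\qquad s_{j+1}=\frac{u_j^{-3/2}}{2m\sqrt T}\quad(1\le j<m).$$
The corruption around $\ell$ is $O(T\sum_j\sqrt{s_j})=O(T^{3/4})$, which is eventually at most $C$. For $P,s,n>0$,
$$\frac1P-\frac1{P+s}+nP\ge\frac s{(P+s)^2}+n(P+s)-ns\ge\frac32(2sn^2)^{1/3}-ns.$$
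Group the terms of $F_1$ by $P_j$ and discard the positive terms involving $P_m$. With $I_m=\frac1m\sum_{j=1}^{m-1}u_j^{-1/2}$, we obtain
$$\frac{F_1}{\sqrt T}\ge\frac32I_m-\frac1{2m^2}\sum_{j=1}^{m-1}u_j^{-3/2}-\frac1m-o(1),\qquad\frac{F_2}{\sqrt T}=\frac12I_m+o(1).$$
Also, $F_3=O(\sqrt T)$ and $\sum_ju_j^{-3/2}=O(m^{3/2})$. Hence $\liminf R_T^{\rm obl}(\ell,C)/\sqrt T\ge\frac c2\big(I_m-O(m^{-1/2})\big)$. Finally, $I_m\to\int_0^1(x(1-x))^{-1/2}dx=\pi$ as $m\to\infty$.

**Part (iii).** Take $\zeta$ as in (15). Draw $\theta=\ell+\sqrt s\,\zeta$ with $s=1/(\varepsilon\sqrt T)$. Let $b_t$ be the posterior mean of $\theta$ *before* round $t$, and let $e_t=\theta-b_t$. Use feedback in $\{\pm1\}$ and
$$\ell_t=b_t+k_t\Pi_{b_t}e_t,\qquad k_t=\frac1{2(1-\xi_t)},\qquad\xi_t=(1-\varepsilon)\sqrt{t/T}.$$
Bayes' rule defines $b_t$ recursively as a function of past actions and feedback alone. Each value of $\theta$ thus specifies an adaptive environment. Since $k_t\le1/(2\varepsilon)$, its corruption is $O(T\sqrt s)=O(T^{3/4})$.

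Put $x_t=\mathbf E\Delta_{b_t}(a_t)$. Given the past, $a_t$ is independent of $\theta$, so $\mathbf E\langle\ell_t,a_t-a_{b_t}\rangle=x_t$. Next, $a_{b_t}-a_\theta=Be_t+o(\sqrt s)$ and $B\Pi_{b_t}=B$. With (5), this gives
$$\langle\ell_t,a_{b_t}-a_\theta\rangle=-\Delta_{b_t}(a_\theta)+k_t\langle\Pi_{b_t}e_t,a_{b_t}-a_\theta\rangle=(k_t-\tfrac12)\,e_t^\top Be_t+o(s).$$

Repeat the integration by parts leading to (17), now with $\phi=B^{1/2}e_t$ and with the columns of $W$ as directions for $\theta$. Each $b_i$ is predictable, so (2) and (15) give
$$c^2\le\mathbf E[e_t^\top Be_t]\Big(\frac{(1+\varepsilon)c}s+\sum_{i<t}k_i^2\,\mathbf E\frac{|(\Pi_{b_i}W)^\top a_i|^2}{1-\langle\ell_i,a_i\rangle^2}\Big)\le(1+\varepsilon)\,c\,S_t\,\mathbf E[e_t^\top Be_t],$$
where $S_t=1/s+(2/c)\sum_{i<t}k_i^2x_i$. Since $k_t\ge1/2$, the average regret against $a_\theta$ is at least
$$\frac c{2(1+\varepsilon)}\sum_{t=1}^T\Big[\frac{S_{t+1}-S_t}{k_t^2}+\frac{2k_t-1}{S_t}\Big]-o(\sqrt T).$$
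Summation by parts, with $k_0=1/2$, bounds the sum below by
$$-\frac4s+\sum_{t=1}^T\Big[(k_{t-1}^{-2}-k_t^{-2})S_t+\frac{2k_t-1}{S_t}\Big].$$
We have $2k_t-1=\xi_t/(1-\xi_t)$ and $k_{t-1}^{-2}-k_t^{-2}\ge8(\xi_t-\xi_{t-1})(1-\xi_t)$. Their product is at least $4(\xi_t^2-\xi_{t-1}^2)=4(1-\varepsilon)^2/T$. By the AM–GM inequality, the last display is at least $4(1-2\varepsilon)\sqrt T$. This proves (iii).

**Part (iv).** Let $T'=\lfloor C/2\rfloor$, so that $\log T'\sim\log T$. Fix $\varrho\in(0,1)$ and $\delta\in(0,1/2)$. Apply Lemma 3 with
$$m=\Big\lfloor\frac{(1/2-\delta)\log T'}{\log(1/\varrho)}\Big\rfloor,\qquad n=\lfloor T'/m\rfloor,\qquad r_j=\varrho^{m-j},\qquad s_j=\frac\delta{r_j\sqrt n}.$$
The first $m-1$ blocks have length $n$, and the last contains all remaining rounds. Since $r_1\ge(T')^{-1/2+\delta}$, we have $\sum_j\sqrt{s_j}\to0$. Around $\ell^*=\theta_m\in U$, the corruption is at most $2T'\le C$. Moreover,
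$$F_1\ge\inf_P\sum_j\Big[\frac{1-\varrho}{r_jP_j}+nr_jP_j\Big]-\frac1{r_1s_1}=2m\sqrt{(1-\varrho)n}-\frac{\sqrt n}\delta,$$
$$F_2\le\frac{\delta m\sqrt n}{1-\varrho},\qquad F_3=O(m\sqrt n+\sqrt T)=O(m\sqrt n).$$
Here $m\sqrt n\sim\sqrt{(1/2-\delta)T'\log T/\log(1/\varrho)}$. After letting $\varepsilon\to0$ and then $\delta\to0$, we obtain
$$\liminf_{T\to\infty}\frac{\sup_{\ell^*\in U}R_T^{\rm obl}(\ell^*,C)}{\sqrt{C\log T}}\ge\frac c2\sqrt{\frac{1-\varrho}{\log(1/\varrho)}}.$$
Letting $\varrho\to1$ completes the proof. ∎
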